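# Minimax normalized online learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of online linear prediction when the units of the features are hidden from the learner. Against the diagonal $p$-norm scaling adversary of Ross, Mineiro and Langford, it is
$$(1+o(1))\,d^{\max\{0,\,1/p-1/2\}}\sqrt{2T\ln d}$$
for large $d$ and $T\gg d\ln d$. We also determine it up to a universal constant for every $p$, $d$ and $T$. One scale invariant algorithm, using $O(d)$ time per round, attains all of these rates without knowing $p$, $T$ or a Lipschitz constant. Its guarantee depends neither on ratios between feature values nor on $\ln T$.

## 1 Introduction

A learner that receives examples one at a time cannot standardize them first. It has to estimate the scale of each feature while predicting, and any later example may show that the estimate was far too small. Scale invariant updates make the predictions independent of the units. They leave open how much accuracy is lost by not knowing the units, and that is the question we answer.

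### 1.1 Adversarial Scaling

Ross, Mineiro and Langford [1] modeled the problem by an adversary that confines the inputs to a secretly rescaled $p$-norm ball. Their streaming guarantee (Theorem 2 of [1]) covers $p=\infty$ and comparators of radius $C$:
$$R_T\le C\sum_{i=1}^d\frac{\sqrt{\sum_t g_{ti}^2}}{\max_t|x_{ti}|}\cdot\frac{1+6\Delta_i+\Delta_i^2}{2\sqrt2}.\tag{1}$$
Here $g_t$ is the gradient, and $\Delta_i$ is the ratio of the largest magnitude of feature $i$ to its first nonzero magnitude. One tiny initial value makes (1) vacuous.

To compare later work, take $C=1$ and 1-Lipschitz losses, and put $D=d^{\max\{0,1/p-1/2\}}$.

Orabona, Crammer and Cesa-Bianchi [2] removed $\Delta_i$ when a Lipschitz constant is known. After tuning, their two algorithms have regret $O(d^{1/p}\sqrt{T\ln d})$ and $O(D\sqrt{dT})$. The first has the right order at $p=\infty$. For $p\le2$, both are larger than $D\sqrt T$ by at least a factor of order $\sqrt d$.

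Kotłowski [3] dispensed with knowledge of $C$, and his bound gives $O(D\sqrt{T\ln(dT)})$. Gradient adaptive versions are due to Kempka, Kotłowski and Warmuth [4], Mhammedi and Koolen [5], and Cutkosky [6]. Each retains a logarithm of $T$ or of a ratio of scales. This logarithm is natural when only second moments are controlled: for random signs $y_t$ and predictable scalars $x_t$, the mean of $(\sum y_tx_t)^2/\sum x_t^2$ can be of order $\ln T$ [7]. We show that it is avoidable against the scaling adversary.

### 1.2 Contributions

For long horizons, the bounds compare as follows.

| | Regret | Needs a Lipschitz constant |
|---|---|---|
| [1], $p=\infty$ only | $O(\sqrt T\sum_i\Delta_i^2)$ | no |
| [2] | $O(\min\{d^{1/p}\sqrt{T\ln d},\ D\sqrt{dT}\})$ | yes |
| [3] | $O(D\sqrt{T\ln(dT)})$ | yes |
| This paper, upper bound | $(1+o(1))D\sqrt{2T\ln d}$ | no |
| This paper, lower bound | $(1-o(1))D\sqrt{2T\ln d}$ | |

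We first prove a gradient adaptive bound for arbitrary convex losses (Theorem 1). In the setting of (1), it replaces $\Delta_i^2$ by an arbitrarily small multiple of $\Delta_i$, and it stays bounded as $\Delta_i\to\infty$.

We then derive the minimax regret (Theorem 2). For $p\le2$, the best earlier overhead over $D\sqrt T$ that does not grow with $T$ was of order $\sqrt d$. We reduce it to $\sqrt{2\ln d}$ and prove this optimal. The lower bound for $p<2$ uses a new adversary, which rescales features in order to use them again.

As in [1], and unlike in [3–6], the learner knows $C$. As in (1), the scaling is diagonal. Negative results for general linear maps appear in [3, 7].

## 2 Notation

Rounds are indexed by $t$ and features by $i$. In round $t$ the learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t$, and suffers a convex loss $\ell_t(\hat y_t)$. It then observes $\gamma_t\in\partial\ell_t(\hat y_t)$. Put $g_{ti}=\gamma_tx_{ti}$ and
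$$R_T(u)=\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(u^\top x_t)\big).$$

Let $b_{ti}=\max_{j\le t}|x_{ji}|$ and $L_t=\max_{j\le t}|\gamma_j|$, with $L_0=0$. Outside the pseudocode, an omitted time index means time $T$. With $0/0=0$, define
$$\Gamma=\sum_t\gamma_t^2,\qquad N_i=\sum_t\frac{g_{ti}^2}{b_{ti}^2},\qquad \nu_i=\frac{\sqrt{\sum_tg_{ti}^2}}{b_i}.$$
Set $\Delta_i=1$ for a feature that is always zero. Then
$$\sqrt{N_i}\le\min\{\Delta_i\nu_i,\sqrt\Gamma\}.\tag{2}$$
We write $x_{\cdot i}=(x_{1i},\dots,x_{Ti})$ and $z_+=\max\{z,0\}$. The point of $[-c,c]$ nearest to $z$ is $[z]_c$.

## 3 The algorithm

**Algorithm 1.** Parameters: $C>0$, $\rho>0$, $\varepsilon\in(0,1]$ and $m\ge1$. Put $a=1+\varepsilon$.

1. Initially $L=0$ and $b_i=h_i=G_i=Q_i=M_i=0$.
2. For each example $x$:

   (a) For each $i$, set
   $$b_i\leftarrow\max\{b_i,|x_i|\},\qquad h_i\leftarrow h_i+\frac{(|x_i|-h_i)_+}{m},\qquad \bar x_i=[x_i]_{h_i}.$$

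   (b) For each $i$, set $w_i=0$ if $Lh_i=0$. Otherwise set
   $$s=\frac{10Lh_i}{\varepsilon},\quad v=Q_i+\frac{8s^2}{\varepsilon},\quad \eta=\Big[\frac{G_i}{av}\Big]_{1/s},\quad \lambda=\frac{\rho Ce^{-8/\varepsilon}}{b_i^2\sqrt{L^2+M_i}},$$
   $$w_i=\lambda v\eta\,\exp(\eta G_i-av\eta^2/2).$$

   (c) Compute $z=\sum_iw_i\bar x_i$ and predict $\hat y=[z]_C$.

   (d) Observe $\gamma$. Let $\tilde\gamma=[\gamma]_L$ if $\gamma(z-\hat y)\ge0$, and $\tilde\gamma=0$ otherwise. Then set $L\leftarrow\max\{L,|\gamma|\}$.

   (e) For each $i$, let $\tilde g_i=\tilde\gamma\bar x_i$ and set
   $$G_i\leftarrow G_i-\tilde g_i,\qquad Q_i\leftarrow Q_i+\tilde g_i^2,\qquad M_i\leftarrow M_i+\tilde g_i^2/b_i^2.$$

Only the nonzero features need to be visited. Multiplying feature $i$ by a nonzero constant divides $w_i$ by that constant. Multiplying all losses by a positive constant leaves $w$ unchanged. So neither operation affects the predictions. Like the NAG algorithm of [1], Algorithm 1 updates its scales from the current input before predicting.

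The threshold $h_i$ is a running maximum that moves only a fraction $1/m$ of the way toward a large value. This limits the effect of isolated outliers, which is needed for the optimal rate at short horizons. Lagging thresholds have been used in a similar spirit for corrupted gradients [8].

Step (d) combines two known reductions. Clipping at the largest previous derivative is from [9], and discarding a derivative after truncation is from [10]. Up to a constant, $\lambda$ is the per-feature learning rate of [2].

## 4 The Scaling Adversary Setting

Fix $p\in[1,\infty]$ and let $1/p+1/q=1$. The following game is the diagonal case of the one in [1].

1. The adversary fixes a positive diagonal matrix $S$ and keeps it hidden.
2. The rounds proceed as in Section 2, subject to $\|S^{1/2}x_t\|_p\le1$.
3. The learner is charged $R_T=\max\{R_T(u):\|S^{-1/2}u\|_q\le C\}$.

By Hölder's inequality, every comparator satisfies $|u^\top x_t|\le C$. When $p=\infty$, every comparator satisfies $\sum_i|u_i|b_i\le C$, which defines the class used in (1).

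Let $\mathcal R_p(T,d)$ be the minimax expected value of $R_T$ for $C=1$ and convex 1-Lipschitz losses. The learner may randomize and may know $p$ and $T$. Our upper bounds hold on every sequence, simultaneously for all $S$ consistent with it. Our lower bounds need only an oblivious adversary and the absolute loss.

## 5 Analysis

We begin with one coordinate, pass to the full algorithm, and then find the value of the game. All proofs are in the appendix.

### 5.1 A Single Coordinate

The weight in step (b) is $\lambda\,\partial_G\Phi$, where
$$H(G,v,s)=\max_{|\eta|\le1/s}\Big(\eta G-\frac{av\eta^2}{2}\Big),\qquad \Phi(G,v,s)=v\big(e^{H(G,v,s)}-1\big).$$
Exponential potentials and their analysis by duality are standard [11], and exponents like $H$ appear in [4, 5]. Zhang, Yang, Cutkosky and Paschalidis [12] obtained a nearly optimal leading constant without $\ln T$, for a learner that is not invariant to feature scales. We verify our potential by their method of differentiating twice along a step.

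The important choice here is the prefactor $v$. With it, a round costs a multiple of $\lambda g^2$, just as in gradient descent, and a jump in scale costs nothing.

**Lemma 1.** *Let $s>0$ and $v\ge8s^2/\varepsilon$.*

1. *If $v'\ge v$ and $s'\ge s$, then $0\le\Phi(G,v',s')\le\Phi(G,v,s)$.*
2. *If $|\tau|\le\varepsilon s/10$, then*
$$\Phi(G+\tau,v+\tau^2,s)\le\Phi(G,v,s)+\tau\,\partial_G\Phi(G,v,s)+\tfrac14e^{8/\varepsilon}\tau^2.$$

**Lemma 2.** *Let $0<\sigma_1\le\dots\le\sigma_T$ and $\lambda_1\ge\dots\ge\lambda_T>0$, and let $g_t$ be scalars with $|g_t|\le\sigma_t$. Put $G_t=-\sum_{j\le t}g_j$, $Q_t=\sum_{j\le t}g_j^2$, $s_t=10\sigma_t/\varepsilon$ and*
$$w_t=\lambda_t\,\partial_G\Phi\big(G_{t-1},\,Q_{t-1}+8s_t^2/\varepsilon,\,s_t\big).$$
*Then for every $u\in\mathbb R$ and every $\Lambda\ge8/\varepsilon$,*
$$\sum_tg_t(w_t-u)\le|u|\Big(\sqrt{2a\Lambda Q_T}+\frac{30\Lambda\sigma_T}{\varepsilon}\Big)+2e^{-\Lambda}\frac{u^2}{\lambda_T}+\frac{e^{8/\varepsilon}}4\sum_t\lambda_tg_t^2.$$

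The last two terms resemble the usual gradient descent bound, with the comparator term discounted by $e^{-\Lambda}$. We can therefore shrink the learning rate until $d$ coordinates together cost as little as one, and pay only through $\Lambda=O(\ln d)$.

The next lemma accounts for the clipping of the features.

**Lemma 3.** *For every feature $i$ and every $r\in[1,\infty)$,*
$$h_{ti}\le b_{ti},\qquad \sum_t|x_{ti}-\bar x_{ti}|=(m-1)h_i,\qquad h_i\le m^{-1/r}\|x_{\cdot i}\|_r.$$

### 5.2 Streaming Case

**Theorem 1.** *Run Algorithm 1 on any inputs and any convex losses, and let $V_i=\sum_t\gamma_t^2\bar x_{ti}^2\le\sum_tg_{ti}^2$. For every $\Lambda\ge8/\varepsilon$ and every $u$ with $\max_t|u^\top x_t|\le C$,*
$$\begin{aligned}R_T(u)\le{}&\sum_i|u_i|\Big(\sqrt{2(1+\varepsilon)\Lambda V_i}+\Big(m+\frac{30\Lambda}{\varepsilon}\Big)Lh_i\Big)\\&+\rho C\sum_i\sqrt{N_i}+\frac{2e^{8/\varepsilon-\Lambda}}{\rho C}\sum_i(u_ib_i)^2\sqrt{L^2+N_i}+2CL.\end{aligned}\tag{3}$$

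For $\rho\in(0,1]$, the *standard tuning* is $\varepsilon=1$ and $m=\Lambda=8+2\ln(1/\rho)$.

### 5.3 $p=\infty$ case

**Corollary 1.** *With the standard tuning, every $u$ with $\sum_i|u_i|b_i\le C$ satisfies*
$$R_T(u)\le2C\sqrt\Lambda\,\max_i\nu_i+3\rho C\sum_i\min\{\Delta_i\nu_i,\sqrt\Gamma\}+32\Lambda CL.$$

The right side of (1) has order $C\sum_i\Delta_i^2\nu_i$. With $\rho=1$, Corollary 1 gives at most $9C\sum_i\Delta_i\nu_i+256CL$. The added term is a constant multiple of the largest regret possible in one round. With $\rho=1/d$, it gives $O(C\sqrt{\Gamma\ln(ed)}+CL\ln(ed))$, whatever the ratios $\Delta_i$ are.

For bounds shaped like (1), linear growth in $\Delta$ is best possible.

**Proposition 1.** *Let $d=C=1$. Suppose that for every horizon some deterministic learner guarantees $R_T(u)\le f(\Delta_1)\nu_1+c$ for all $|u|b_1\le1$ and all linear losses with $|\gamma_t|\le1$. If $f$ and $c$ do not depend on the horizon, then $\liminf_{\Delta\to\infty}f(\Delta)/\Delta>0$.*

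### 5.4 Minimax Regret

Let $\mu(n,J)$ be the expected maximum of $|Z_1|,\dots,|Z_J|$, where the $Z_j$ are independent sums of $n$ independent uniform signs.

**Lemma 4.** *If $k,n,J$ are positive integers with $kn\le T$ and $k+J-1\le d$, then $\mathcal R_p(T,d)\ge k^{1/p}\mu(n,J)$.*

The case $k=1$ is the classical lower bound for prediction with experts [13]. For larger $k$, the adversary holds $k$ contests among the features. After each contest it retires the winner and greatly enlarges all other features. Their earlier values become negligible in the final units, so they can compete again without having used up the constraint on the inputs.

**Theorem 2.** *Let $r=\min\{p,2\}$, $D=d^{1/r-1/2}$, $\Lambda_d=\ln(ed)$ and*
$$B_p(T,d)=\min\Big\{T,\ \ T^{1/r}\Lambda_d^{1-1/r},\ \ D\sqrt{T\Lambda_d}\Big\}.$$

1. *There is a universal $c>0$ such that, for all $p\in[1,\infty]$ and $d,T\ge1$,*
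$$c\,B_p(T,d)\le\mathcal R_p(T,d)\le100\,B_p(T,d).$$
*Moreover, Algorithm 1 with the standard tuning and $\rho=1/d$ has $R_T\le100\,CL\,B_p(T,d)$ for all $p$, all $T$ and all convex losses.*

2. *If $d\to\infty$ and $T/(d\ln d)\to\infty$, then, uniformly in $p$,*
$$\mathcal R_p(T,d)=(1+o(1))\,D\sqrt{2T\ln d}.$$
*Algorithm 1 attains this with parameters that depend on $p$, $d$ and $T$.*

### 5.5 Transductive Case

Theorem 2 separates this game from two easier ones. Take $C=1$ and 1-Lipschitz losses.

If $S$ is revealed and $p\le2$, the rescaled inputs have Euclidean norm at most 1, and the rescaled comparators have Euclidean norm at most $D$. Gradient descent then has regret at most $D\sqrt T$. In the regime of part 2, hiding the units therefore costs a factor of at least $(1-o(1))\sqrt{2\ln d}$.

If instead all inputs are revealed in advance, let $A=\sum_tx_tx_t^\top$. Then $u^\top Au\le T$ and $\sum_tx_t^\top A^\dagger x_t\le d$, so gradient descent conditioned by $A$ has regret at most $\sqrt{dT}$. For $p=1$, streaming is thus harder than transduction by at least the same factor.

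## 6 Summary

We found the minimax regret against the diagonal scaling adversary up to a constant in every regime, and with its exact leading constant for large dimension and long horizon. A linear time algorithm attains it, with no dependence on ratios of feature values or on $\ln T$. The results are theoretical, and the constants in Algorithm 1 were chosen for short proofs rather than for empirical performance.

## 7 Appendix (Proofs)

### 7.1 Proof of Lemma 1

The maximizer in the definition of $H$ is $\eta=[G/(av)]_{1/s}$. The function $H$ is nonnegative and continuously differentiable in $(G,v)$, with $\partial_GH=\eta$ and $\partial_vH=-a\eta^2/2$. We use the following alternative twice:
$$|\eta|<1/s\ \text{ and }\ H=av\eta^2/2,\qquad\text{or}\qquad|\eta|=1/s\ \text{ and }\ v\eta^2\ge8/\varepsilon.\tag{4}$$

*Part 1.* We have $\partial_v\Phi=e^H(1-av\eta^2/2)-1$. In the first case of (4), this equals $e^H(1-H)-1\le0$. In the second case it is negative. So raising $v$ to $v'$ does not increase $\Phi$. Raising $s$ afterwards shrinks the range of $\eta$, so it does not increase $\Phi$ either.

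*Part 2.* Put $\bar v=v+\tau^2$. Regard $H$, $\eta$ and $F=\bar v(e^H-1)$, all evaluated at $(G+\tau,\bar v,s)$, as functions of $\tau$. The function $\eta$ is Lipschitz. Except at finitely many points, $\eta'$ equals either $0$ or $(1-2a\tau\eta)/(a\bar v)$. Hence
$$H'=\eta(1-a\tau\eta),\qquad H''=\eta'(1-2a\tau\eta)-a\eta^2\le\frac{(1-2a\tau\eta)^2}{a\bar v}-a\eta^2.$$
Since $|\tau\eta|\le\varepsilon/10$ and $a\le2$,
$$\tau H'\le\tfrac1{10},\qquad(1-a\tau\eta)^2\le(1+\tfrac\varepsilon5)^2\le1+\tfrac\varepsilon2,\qquad(1-2a\tau\eta)^2\le(1+\tfrac{2\varepsilon}5)^2\le a.$$
Writing $\xi=\bar v\eta^2$, we obtain almost everywhere
$$F''=2(e^H-1)+e^H\big(4\tau H'+\bar v(H')^2+\bar vH''\big)\le e^H(4-\varepsilon\xi/2).$$
This is nonpositive if $\xi\ge8/\varepsilon$. Otherwise (4) gives $H=a\xi/2\le\xi$. With $\zeta=8/\varepsilon-\xi>0$, it follows that
$$F''\le\tfrac\varepsilon2e^{8/\varepsilon}\zeta e^{-\zeta}\le\tfrac12e^{8/\varepsilon}.$$
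The function $F'$ is absolutely continuous and $F'(0)=\partial_G\Phi(G,v,s)$. Integrating twice proves the claim. ∎

### 7.2 Proof of Lemma 2

Let $\Psi_0=0$ and $\Psi_t=\lambda_t\Phi(G_t,Q_t+8s_t^2/\varepsilon,s_t)$. Apply part 2 of Lemma 1 with $\tau=-g_t$. Then use part 1 and $\lambda_t\le\lambda_{t-1}$, or $\Phi(0,\cdot,\cdot)=0$ when $t=1$. This gives
$$\Psi_t\le\Psi_{t-1}-g_tw_t+\tfrac14e^{8/\varepsilon}\lambda_tg_t^2.$$
Summing over $t$,
$$\sum_tg_t(w_t-u)\le uG_T-\Psi_T+\tfrac14e^{8/\varepsilon}\sum_t\lambda_tg_t^2.\tag{5}$$

Drop the index $T$, and put $v=Q+8s^2/\varepsilon$ and $H=H(G,v,s)$. We claim that
$$|G|\le\sqrt{2avH}+sH.$$
If $|G|\le av/s$, then $|G|=\sqrt{2avH}$. Otherwise $|G|=sH+av/(2s)$ and $H\ge av/(2s^2)$, so $\sqrt{2avH}\ge av/s$. The claim holds in both cases.

Let $y=(H-\Lambda)_+$. Then $H\le\Lambda+y$ and $e^H-1\ge e^\Lambda(y+y^2/2)$. Therefore
$$uG-\Psi\le|u|\big(\sqrt{2av\Lambda}+s\Lambda\big)+\Big(|u|\sqrt{2avy}-\lambda ve^\Lambda y\Big)+\Big(|u|sy-\tfrac12\lambda ve^\Lambda y^2\Big).$$
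Maximizing the last two brackets separately over $y\ge0$ bounds their sum by
$$\frac{u^2}{2\lambda e^\Lambda}\Big(a+\frac{s^2}v\Big)\le\frac{2e^{-\Lambda}u^2}{\lambda}.$$
Finally, $v=Q+800\sigma^2/\varepsilon^3$ and $1/\varepsilon\le\Lambda/8$, so
$$\sqrt{2av\Lambda}+s\Lambda\le\sqrt{2a\Lambda Q}+\frac{20\Lambda\sigma}\varepsilon+\frac{10\Lambda\sigma}\varepsilon.$$
Substituting these bounds in (5) finishes the proof. ∎

### 7.3 Proof of Lemma 3

Drop the index $i$. If $|x_t|\le h_{t-1}$, then $h_t=h_{t-1}$ and $\bar x_t=x_t$. Otherwise
$$h_t=(1-1/m)h_{t-1}+|x_t|/m\le|x_t|.$$
In that case $|x_t-\bar x_t|=|x_t|-h_t=(m-1)(h_t-h_{t-1})$, and convexity gives $h_t^r\le h_{t-1}^r+|x_t|^r/m$. The first assertion follows by induction, and the other two by summing over $t$. ∎

### 7.4 Proof of Theorem 1

Let $\bar\gamma_t=[\gamma_t]_{L_{t-1}}$, so that $|\gamma_t-\bar\gamma_t|=L_t-L_{t-1}$. Both $\hat y_t$ and $u^\top x_t$ lie in $[-C,C]$. By convexity,
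$$R_T(u)\le\sum_t\gamma_t(\hat y_t-u^\top x_t)\le2CL+\sum_t\bar\gamma_t(\hat y_t-u^\top x_t).$$

We next show that $\bar\gamma_t(\hat y_t-u^\top x_t)\le\tilde\gamma_t(z_t-u^\top x_t)$. If $\gamma_t(z_t-\hat y_t)\ge0$, then $\tilde\gamma_t=\bar\gamma_t$ and the inequality is immediate. Otherwise $\hat y_t=C\operatorname{sign}(z_t)$, and $\gamma_t$ has the sign opposite to $z_t$. The left side is then nonpositive and the right side is zero.

Since $z_t=\sum_iw_{ti}\bar x_{ti}$, Lemma 3 now gives
$$R_T(u)\le2CL+(m-1)L\sum_i|u_i|h_i+\sum_i\sum_t\tilde g_{ti}(w_{ti}-u_i).\tag{6}$$

Fix $i$ and put $\sigma_t=L_{t-1}h_{ti}$. This sequence is nondecreasing, and $|\tilde g_{ti}|\le\sigma_t\le Lh_i$. The rounds with $\sigma_t=0$ form an initial segment and contribute nothing to the last sum in (6). On the remaining rounds, if there are any, Lemma 2 applies with the nonincreasing sequence
$$\lambda_t=\frac{\rho Ce^{-8/\varepsilon}}{b_{ti}^2\sqrt{L_{t-1}^2+M_{t-1,i}}}.$$
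We have $Q_{Ti}\le V_i$ and $M_{Ti}\le N_i$. In particular,
$$\frac1{\lambda_T}\le\frac{e^{8/\varepsilon}b_i^2\sqrt{L^2+N_i}}{\rho C}.$$
Also $M_{ti}\le M_{t-1,i}+L_{t-1}^2$, so
$$e^{8/\varepsilon}\sum_t\lambda_t\tilde g_{ti}^2\le\rho C\sum_t\frac{M_{ti}-M_{t-1,i}}{\sqrt{M_{ti}}}\le2\rho C\sum_t\big(\sqrt{M_{ti}}-\sqrt{M_{t-1,i}}\big)\le2\rho C\sqrt{N_i}.$$
Inserting these estimates in Lemma 2, and the result in (6), proves (3). ∎

### 7.5 Proof of Corollary 1

Theorem 1 applies because $|u^\top x_t|\le\sum_i|u_i|b_i\le C$. Since $h_i\le b_i$, the first line of (3) is at most $2C\sqrt\Lambda\max_i\nu_i+31\Lambda CL$.

We have $e^{8-\Lambda}=\rho^2$ and $\sum_i(u_ib_i)^2\le C^2$. The second line of (3) is therefore at most $3\rho C\sum_i\sqrt{N_i}+4CL$. Now use (2) and $\Lambda\ge4$. ∎

### 7.6 Proof of Proposition 1

Consider horizon $T+1$. For $t\le T$, take $x_t=1$ and $\ell_t(z)=\gamma_tz$ with $\gamma_t=\pm1$. The last round has input $\Delta\ge1$ and zero loss, so $\Delta_1=\Delta$ and $\nu_1=\sqrt T/\Delta$. The learner's gain $W=-\sum_{t\le T}\gamma_t\hat y_t$ does not depend on $\Delta$.

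The comparator $u=0$ gives $W\ge-c-\sqrt Tf(\Delta)/\Delta$ for every $\Delta$. If the conclusion fails, then $W\ge-c$. Taking $\Delta=1$ and $u=\pm1$ as well, we get
$$W+c\ge\Big(\Big|\sum_{t\le T}\gamma_t\Big|-f(1)\sqrt T\Big)_+.$$
For independent uniform signs, the left side has mean $c$. By the central limit theorem, the mean of the right side tends to infinity with $T$. This is a contradiction. ∎

### 7.7 Proof of Lemma 4

*The inputs.* Fix $K>1$ and put $\theta=1-1/K$. Draw independent uniform signs $y_t$ and $\xi_{ti}$, and let $\ell_t(z)=|z-y_t|$. Split the first $kn$ rounds into consecutive blocks $I_1,\dots,I_k$ of length $n$. All later inputs are zero.

Suppose features $i_1,\dots,i_{j-1}$ were retired before block $j$. For $t\in I_j$, set $x_{ti}=0$ on these features and $x_{ti}=K^j\xi_{ti}$ on the others. Let $Z_{ji}=\sum_{t\in I_j}y_t\xi_{ti}$. At the end of the block, retire a remaining feature $i_j$ that maximizes $|Z_{ji}|$.

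There are $d-j+1\ge J$ candidates. Given the earlier blocks, their values $Z_{ji}$ are independent sums of $n$ uniform signs. Hence $\mathbb E|Z_{ji_j}|\ge\mu(n,J)$.

*The scaling.* Set $S^{1/2}_{i_ji_j}=\theta K^{-j}$, and $S_{ii}^{1/2}=K^{-2k}/d$ for features that are never retired. For $t\in I_j$,
$$\|S^{1/2}x_t\|_p\le\|S^{1/2}x_t\|_1\le\theta\sum_{l=j}^kK^{j-l}+K^{j-2k}\le(1-K^{-k})+K^{-k}=1.$$
Nothing here depends on the learner. The adversary can therefore draw all the signs and fix $S$ before the first round.

*The comparator.* Let $u_{i_j}=k^{-1/q}\theta K^{-j}\operatorname{sign}(Z_{ji_j})$, with all other coordinates zero. Then $\|S^{-1/2}u\|_q\le1$. It follows that $|u^\top x_t|\le1$ and $\ell_t(u^\top x_t)=1-y_tu^\top x_t$.

The sign $y_t$ is independent of everything the learner has seen when it predicts, so $\mathbb E\,\ell_t(\hat y_t)\ge1$. Using $|Z_{ji}|\le n$ for the features retired after block $j$,
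$$\mathbb ER_T\ge\mathbb E\sum_ty_tu^\top x_t\ge k^{-1/q}\theta\sum_{j=1}^k\Big(\mathbb E|Z_{ji_j}|-n\sum_{l>j}K^{j-l}\Big)\ge k^{1/p}\theta\Big(\mu(n,J)-\frac n{K-1}\Big).$$
Let $K\to\infty$. ∎

### 7.8 Proof of Theorem 2

We need two standard estimates for random walks, which we prove for completeness.

**Lemma 5.** *There is a universal $c_0>0$ such that $\mu(n,J)\ge c_0\sqrt{n\min\{n,\ln(eJ)\}}$. If $J\to\infty$ and $n/\ln J\to\infty$, then $\mu(n,J)\ge(1-o(1))\sqrt{2n\ln J}$.*

*Proof.* Let $Z$ be one of the sums and put $\kappa=\sqrt{2\ln J}$. Suppose first that $\kappa\ge14$, and let $\beta=(\kappa-3)/\sqrt n$. Tilt the law of the signs by the density $e^{\beta Z}/\cosh^n\beta$. Under the tilted law, $Z$ has mean $n\tanh\beta$ and variance at most $n$. So the event $E=\{|Z-n\tanh\beta|\le2\sqrt n\}$ has tilted probability at least $3/4$.

We have $\beta\tanh\beta-\ln\cosh\beta=\int_0^\beta t\cosh^{-2}t\,dt\le\beta^2/2$. Undoing the tilt therefore gives
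$$\Pr(E)\ge\tfrac34e^{-n\beta^2/2-2\beta\sqrt n}=\tfrac34e^{-\kappa^2/2+\kappa+3/2}\ge e^\kappa/J.$$
By independence,
$$\mu(n,J)\ge\big(1-e^{-e^\kappa}\big)\big(n\tanh\beta-2\sqrt n\big).\tag{7}$$
This proves the asymptotic statement, since there $\kappa\to\infty$ and $\beta\to0$.

For the first statement, assume $\ln J\le n$. If $\kappa\ge14$, then $\beta\le\sqrt2$ and $\tanh\beta\ge\beta/2$, so the last factor in (7) is at least $\kappa\sqrt n/4$. If $\kappa<14$, then $\ln(eJ)$ is bounded, and it suffices to note that
$$\mu(n,J)\ge\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{n/3}.$$
If $\ln J>n$, keep only $\lfloor e^n\rfloor$ of the sums and apply the case just proved. ∎

**Norm estimates.** For the upper bounds we take $C=1$. The general case follows by rescaling the predictions. Let $x'_t=S^{1/2}x_t$ and $u'=S^{-1/2}u$, so that $\|x'_t\|_p\le1$ and $\|u'\|_q\le1$. We claim that
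$$\sum_i(u_ib_i)^2\le D^2,\qquad\sum_i|u_i|\,\|x_{\cdot i}\|_2\le D\sqrt T,\qquad\sum_i|u_i|\,\|x_{\cdot i}\|_r\le T^{1/r}.\tag{8}$$
The first holds because $|u_i|b_i\le|u_i'|$ and $\|u'\|_2\le D$. The other two sums are unchanged when $(u,x)$ is replaced by $(u',x')$.

For $p\le2$, the second follows from Cauchy–Schwarz and $\|x_t'\|_2\le1$. The third follows from Hölder's inequality and $\sum_i\|x'_{\cdot i}\|_p^p\le T$.

For $p\ge2$, the second and third coincide. Hölder's inequality and the triangle inequality in $\ell_{p/2}$ give
$$\sum_i|u_i'|\,\|x'_{\cdot i}\|_2\le\Big\|\sum_t\big((x_{ti}')^2\big)_{i\le d}\Big\|_{p/2}^{1/2}\le\Big(\sum_t\|x_t'\|_p^2\Big)^{1/2}\le\sqrt T.$$

**Upper bound in part 1.** Here $\varepsilon=1$, $\rho=1/d$ and $m=\Lambda=8+2\ln d\le8\Lambda_d$. For $\alpha\in\{r,2\}$, Lemma 3 and $|\bar x_{ti}|\le\min\{h_i,|x_{ti}|\}$ give
$$h_i\le\Lambda^{-1/\alpha}\|x_{\cdot i}\|_\alpha,\qquad V_i\le L^2h_i^{2-\alpha}\|x_{\cdot i}\|_\alpha^\alpha\le L^2\Lambda^{1-2/\alpha}\|x_{\cdot i}\|_\alpha^2.$$
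The first line of (3) is thus at most $33L\Lambda^{1-1/\alpha}\sum_i|u_i|\,\|x_{\cdot i}\|_\alpha$. Taking the better $\alpha$ and using (8), it is at most
$$33\sqrt8\,L\min\big\{T^{1/r}\Lambda_d^{1-1/r},\ D\sqrt{T\Lambda_d}\big\}.$$
Since $N_i\le L^2T$ and $D^2\le d$, the second line of (3) is at most
$$L\big(\sqrt T+2\sqrt{T+1}+2\big)\le6L\sqrt T.$$
Both entries of the minimum are at least $\sqrt T$, and $33\sqrt8+6<100$. Finally, $R_T\le2LT$ because all predictions lie in $[-1,1]$. Together these give $R_T\le100LB_p(T,d)$.

**Upper bound in part 2.** Now $L\le1$. Choose
$$m=1,\qquad\rho=\frac Dd,\qquad\varepsilon=\max\Big\{(\ln d)^{-1/2},\Big(\frac{d\ln d}T\Big)^{1/4}\Big\},\qquad\Lambda=\frac8\varepsilon+\ln d.$$
Then $\varepsilon\to0$ and $\Lambda=(1+o(1))\ln d$. By (8) and Cauchy–Schwarz, $\sum_i|u_i|h_i\le D\sqrt d$. So (3) gives
$$R_T\le D\sqrt{2(1+\varepsilon)\Lambda T}+\frac{31\Lambda}\varepsilon D\sqrt d+D\sqrt T+2D\sqrt{T+1}+2.$$
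The first term is $(1+o(1))D\sqrt{2T\ln d}$. Since $\sqrt{d\ln d/T}\le\varepsilon^2$, the second is $O(\varepsilon D\sqrt{T\ln d})$. The others are $O(D\sqrt T)$. All these estimates are uniform in $p$.

**Lower bound in part 1.** Take $J=\lfloor d/2\rfloor+1$, so that $\ln(eJ)\ge\Lambda_d/2$. Lemma 4 then permits any $k\le\lceil d/2\rceil$.

With $k=1$ and $n=T$, Lemmas 4 and 5 give
$$\mathcal R_p(T,d)\ge\frac{c_0}{\sqrt2}\min\{T,\sqrt{T\Lambda_d}\}.$$
This suffices if $p\ge2$ or $T\le\Lambda_d$.

Otherwise take $k=\min\{\lceil d/2\rceil,\lfloor T/\Lambda_d\rfloor\}$ and $n=\lfloor T/k\rfloor$. Then $k\ge\frac12\min\{d,T/\Lambda_d\}$ and $n\ge T/(2k)\ge\Lambda_d/2$. Hence
$$\mathcal R_p(T,d)\ge\frac{c_0}2k^{1/p-1/2}\sqrt{T\Lambda_d}\ge\frac{c_0}{2\sqrt2}\min\big\{D\sqrt{T\Lambda_d},\ T^{1/p}\Lambda_d^{1-1/p}\big\}.$$

**Lower bound in part 2.** For $p\ge2$, take $k=1$, $n=T$ and $J=d$. For $p<2$, take $J=\lceil d/\ln d\rceil$, $k=d-J+1$ and $n=\lfloor T/k\rfloor$.

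In both cases $n/\ln J\to\infty$, $\ln J\sim\ln d$, $kn\sim T$ and $k^{1/p}/\sqrt k\sim D$, uniformly in $p$. Lemmas 4 and 5 give
$$\mathcal R_p(T,d)\ge(1-o(1))\,k^{1/p}\sqrt{2n\ln J}=(1-o(1))\,D\sqrt{2T\ln d}.\qquad∎$$
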